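# The Limit of In-Place Aggregation for Decentralized Federated Learning Over Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how accurately decentralized federated learning (D-FL) can average models in $J$ local aggregations when packets are lost independently. We consider every *in-place* rule: each device stores one model and updates it linearly, coordinate by coordinate. The weights may have either sign, vary in time, and depend on which packets have just arrived. For known channels, with reciprocal links or equal dataset sizes, the least mean-square error lies asymptotically between $\Psi/(2J)$ and $\Psi/J$. The constant $\Psi$ is set by the data share and outgoing links of a single device. If only a positive lower bound on the delivery probabilities is known, error $O(1/J)$ remains achievable, even on non-reciprocal links. For equal datasets and delivery probabilities in $[1/3,2/3]$, this lack of knowledge costs asymptotically a factor $O(\Delta)$, where $\Delta$ is the maximum degree, and $\Theta(\Delta)$ on stars. For large $J$, the bounds also determine the steady-state error of an equally weighted quadratic learning task within a factor of four.

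## I. Introduction

In D-FL, devices replace the central server by repeated exchanges with their neighbors. Wireless links lose some of the packets, and a broadcasting device usually does not learn which ones. Li et al. [1] analyzed $J$ such exchanges per training round, with lost packets replaced by zeros. They gave one weight design for unknown channels and another for known channels, and chose $J$ by minimizing a convergence upper bound.

This leaves open how much error is caused by those designs and how much is unavoidable. A device in [1] checks every packet, so it could adapt its weights to the packets that pass. It could also change them between aggregations. Neither change requires another stored model or any feedback.

A bound covering all these choices cannot rest on the spectrum of one consensus matrix. The matrices may be random, signed, singular and time-varying. An early error may also be erased by a later aggregation, so errors need not accumulate.

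This paper shows that the unavoidable cost is that of *vacating one device*, that is, handing its model to others so that its memory can be overwritten. The key contributions, all for independent losses, are as follows.

- We prove a lower bound of order $1/J$ for every in-place rule, every connected network and every $J$ (Theorem 1).
- For known channels, we match it asymptotically within a factor of two when links are reciprocal or datasets are equal. For equal datasets and identical links, the factor is $1+1/\Delta$ (Theorem 2). One extra bit per packet at one device makes the error exponentially small (Corollary 1).
- We achieve $O(1/J)$ knowing only a lower bound on the delivery probabilities. For equal datasets and probabilities in $[1/3,2/3]$, the worst-case asymptotic price of not knowing the channels is $\Theta(\Delta)$ (Theorem 3).
- We bound the steady-state training error for smooth, strongly convex losses with full gradients, and match it up to a factor of four on a quadratic task as $J\to\infty$ (Theorem 4).

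Section II reviews related work and Section III gives the model. Section IV proves the lower bound, and Section V gives the schedules and their consequences. Section VI evaluates the bounds and Section VII concludes.

*Notation:* $\mathbf u_n$ is the $n$-th unit row vector, $\mathbf 1$ the all-ones row vector, and $\mathbf I$ the identity. $\|\cdot\|$ is the 2-norm, $\sigma(\cdot)$ the smallest singular value, and $\circ$ the element-wise product. A bar denotes expectation, $\mathrm{Var}(Y)=\mathbb E\|Y-\bar Y\|^2$, and $[y]_+=\max\{y,0\}$.

## II. Related Work

Several aggregation rules keep one state per device. Besides zero-filling [1], they include the compensation rules of Fagnani and Zampieri [2] and Soft-DSGD [3], which substitutes local values for lost ones. The closest general accuracy result is by Frasca and Hendrickx [4]. For broad classes of i.i.d. stochastic updates that preserve the expected average, they bound the mean-square drift of the average of $N$ devices by $O(1/N)$ times the initial dispersion. That bound does not decrease with $J$, and they note that better accuracy may require slower convergence. Kar and Moura [5] study a related bias–variance trade-off under channel noise. These works analyze particular families of weights. We know of no earlier characterization of the optimum over all in-place rules.

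Other methods use more resources. Loss can be tolerated with additional stored variables [6], idempotent flow exchanges [7], or feedback [8]. The recent DFL-AA method [9] stores received models and estimates link qualities online. Our lower bound shows that a linear coordinate-wise method needs some such extra resource to beat $1/J$.

Among lower bounds, Olshevsky and Tsitsiklis [10] treat the convergence time of time-invariant single-state rules over perfect links. Gerencsér and Hendrickx [11] analyze the error of push-sum under loss. Varghese and Lynch [12] prove an inverse-linear trade-off for a different problem, randomized coordinated attack.

We borrow Hájek's projection inequality [13] and the idea of gathering and redistributing along a tree, as in finite-time consensus [14]. Our unknown-channel schedule is inspired by composite pulses [15], [16], which cancel an unknown gain by a fixed sequence of forward and backward operations.

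## III. System Model and Assumptions

### A. D-FL Model

The network is a connected undirected graph with $N\ge2$ devices, maximum degree $\Delta$ and diameter $d_G$. Let $\mathcal E$ be the set of ordered pairs of neighbors, and let $H=\min\{N-1,\Delta d_G\}$.

Device $n$ has data share $p_n>0$. The row vector $\mathbf p=[p_1,\dots,p_N]$ sums to one, and its least entry is $p_{\min}$. In each round, device $n$ trains a model $\omega_n$ and then performs $J$ local aggregations, aiming at $\mathbf p\boldsymbol\omega=\sum_np_n\omega_n$. Coordinates are aggregated separately, so models are scalars until Section V-C.

### B. Communication Model

**Assumption 1.** In each aggregation, every device broadcasts its stored value. For $(n,m)\in\mathcal E$, device $n$ receives the packet of $m$ with probability $q_{n,m}\in(0,1)$. Receptions are independent across ordered pairs, aggregations and rounds.

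Let $q_{\min}=\min q_{n,m}$. Links are *reciprocal* if $q_{n,m}=q_{m,n}$ throughout.

**Definition 1.** An *in-place rule* is a recursion

$$\mathbf x_0=\boldsymbol\omega,\qquad \mathbf x_j=\mathbf A_j\mathbf x_{j-1},\quad j=1,\dots,J.$$

Row $n$ of $\mathbf A_j$ is an arbitrary function of $j$ and of the set of neighbors that $n$ hears in aggregation $j$. It is supported on that set and on $n$ itself. The rule is *convex* if every row is a probability vector.

A rule may be designed centrally from the graph, $\mathbf p$ and $J$, and from the $q_{n,m}$ when the channels are known. An initial scaling, such as the factor $Np_n$ of [1], is absorbed into $\mathbf A_1$. The aggregation rules of [1]–[3] are in-place.

**Definition 2.** With $\mathbf A=\mathbf A_J\cdots\mathbf A_1$, the error of a rule is

$$\mathcal M=\max_o\ \mathbb E\|\mathbf u_o\mathbf A-\mathbf p\|^2 .$$

Its infimum over in-place rules for known channels is $\mathcal M^*(J)$.

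Thus $\mathcal M=\max_o\mathbb E(x_{J,o}-\mathbf p\boldsymbol\omega)^2$ for independent, centered, unit-variance models. This is the mean square of the model bias defined in [1].

Our bounds use

$$g_{n,m}=\frac{q_{n,m}}{1-q_{n,m}},\qquad g_m=\sum_{n:(n,m)\in\mathcal E}g_{n,m},$$

$$\Psi=\min_m\frac{p_m^2}{g_m},\qquad \kappa=\Psi\max_{(n,m)\in\mathcal E}\frac{g_{n,m}}{p_n^2}. \tag{1}$$

Reciprocal links give $g_{n,m}\le g_n$, so $\kappa\le1$. Equal shares also give $\kappa\le1$, because $g_{n,m}\le g_m$. With equal shares and a common delivery probability $q$,

$$\Psi=\frac{1-q}{q\Delta N^2},\qquad \kappa=\frac1\Delta. \tag{2}$$

## IV. Error Analysis of D-FL Under Imperfect Channels

Hájek's inequality [13] states that, for independent $Z_i$ and square-integrable $Y$,

$$\mathrm{Var}(Y)\ge\sum_i\mathrm{Var}\big(\mathbb E[Y\mid Z_i]\big). \tag{3}$$

Fix a deterministic row vector $\boldsymbol\phi$ and an $N\times N$ matrix $\mathbf X$. Define

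$$\boldsymbol\pi_j=\boldsymbol\phi\bar{\mathbf A}_J\cdots\bar{\mathbf A}_{j+1},\qquad \mathbf P_j=\bar{\mathbf A}_j\cdots\bar{\mathbf A}_1\mathbf X .$$

Here $\mathbf P_j$ describes what the devices hold on average, and $\boldsymbol\pi_j$ describes how much each device still matters to the output. The $NJ$ rows of the $\mathbf A_j$ are independent, so (3) gives

$$\mathrm{Var}(\boldsymbol\phi\mathbf A\mathbf X)\ge\sum_{j=1}^JV_j,\qquad V_j=\sum_n\pi_{j,n}^2\,\mathbb E\big\|\mathbf u_n(\mathbf A_j-\bar{\mathbf A}_j)\mathbf P_{j-1}\big\|^2. \tag{4}$$

Let $\mathbf D(\boldsymbol\pi)=\mathrm{diag}(\pi_n/p_n)$. We track the potential $\sigma(\mathbf D(\boldsymbol\pi_j)\mathbf P_j)$. Any decrease of this potential must be paid for in variance.

**Lemma 1.** *Every in-place rule satisfies*

$$\mathrm{Var}(\boldsymbol\phi\mathbf A\mathbf X)\ge\frac{\Psi}{(1+\kappa)J}\Big[\sigma\big(\mathbf D(\boldsymbol\phi\bar{\mathbf A})\mathbf X\big)-\sigma\big(\mathbf D(\boldsymbol\phi)\bar{\mathbf A}\mathbf X\big)\Big]_+^2 .$$

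*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumption 1, for every $J\ge1$, every in-place rule and every device $o$,*

$$\mathbb E\|\mathbf u_o\mathbf A-\mathbf p\|^2\ge\frac{\Psi}{(1+\kappa)J+\Psi/p_{\min}^2}.$$

*Proof.* Apply Lemma 1 with $\boldsymbol\phi=\mathbf u_o$ and $\mathbf X=\mathbf I$. The second singular value is zero because $N\ge2$. The first is $y=\min_m|\pi_{0,m}|/p_m$. The squared bias $\|\boldsymbol\pi_0-\mathbf p\|^2$ is at least $p_{\min}^2(1-y)^2$. The error is therefore at least

$$p_{\min}^2(1-y)^2+\frac{\Psi y^2}{(1+\kappa)J}.$$

Minimizing over $y$ gives the claim. ∎

By conditioning, Theorem 1 also covers rules that use shared random coins independent of the losses.

**Remark 1.** The known-channel design of [1] uses neighbor weights $\alpha/q_{n,m}$, chosen so that powers of the mean matrix tend to $\mathbf 1^\top\mathbf 1/N$. As $j$ and $J-j$ grow, $V_j$ then tends to $\alpha^2N^{-2}\|\mathbf p\|^2\sum_{\mathcal E}g_{n,m}^{-1}>0$. By (4), its error eventually grows at least linearly in $J$. The improvement with $J$ observed for that design cannot continue indefinitely.

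## V. Optimal Aggregation Schedule of D-FL

### A. Known Channels

Repeating an addition is unsafe, because a device cannot remember whether an earlier attempt succeeded. Repeating an overwrite is safe. One vacant device suffices to compute the whole average by overwrites.

**Lemma 2.** *Let $\mathbf p'$ be a probability vector with a zero entry, and let $R\ge1$ be an integer. There is a convex in-place rule with $5HR$ aggregations, independent of the channels, that turns any input $\mathbf x$ into $\mathbf p'\mathbf x$ at every device, except with probability at most $5(N-1)e^{-q_{\min}^2R}$.*

*Proof.* See Appendix B. ∎

Let device $r$ attain the minimum in (1). Put $\theta_n=g_{n,r}/g_r$ for its neighbors and $\theta_n=0$ otherwise. Set

$$R=\Big\lceil q_{\min}^{-2}\ln\frac{20NJ^2}{q_{\min}^2\Psi}\Big\rceil,\qquad K=J-5HR .$$

Since $\Psi\le1/q_{\min}$, we have $R\ge1$.

**Algorithm 1: Vacate, then overwrite**

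1. Set $p'_r=0$ and $p'_n=p_n+p_r\theta_n$ for $n\ne r$.
2. Each neighbor $n$ of $r$ scales its value by $p_n/p'_n$.
3. For $K$ aggregations, neighbor $n$ adds $p_r\theta_n\omega_r/(p'_nq_{n,r}K)$ whenever it hears $r$. All other values stay fixed.
4. Run the rule of Lemma 2 with $\mathbf p'$.

**Theorem 2.** *Under Assumption 1, suppose the channels are known and $K\ge1$.*

*(a) Algorithm 1 has $\mathcal M\le\Psi/K+\Psi/J^2$. Consequently, for every fixed network,*

$$\frac{\Psi}{1+\kappa}\le\liminf_{J\to\infty}J\mathcal M^*(J)\le\limsup_{J\to\infty}J\mathcal M^*(J)\le\Psi. \tag{5}$$

*(b) Suppose also $K\ge q_{\min}^{-1}\ln(1/p_{\min})$, and let $\psi=e^{1/(q_{\min}K)}\Psi/K$. There is a convex in-place rule such that, for all $\boldsymbol\omega$, all $o$ and all real $c$,*

$$\mathbb E(x_{J,o}-c)^2\le(\mathbf p\boldsymbol\omega-c)^2+\psi\sum_n\theta_n(\omega_n-\omega_r)^2+\frac{\Psi}{4J^2}\max_n(\omega_n-c)^2. \tag{6}$$

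*Proof.* Step 4 fails with probability $\delta\le q_{\min}^2\Psi/(4J^2)$.

(a) Let $B_n$ count the receptions of neighbor $n$ in step 3. Then

$$\mathbf p'\mathbf x_K-\mathbf p\boldsymbol\omega=p_r\omega_r\sum_{n:(n,r)\in\mathcal E}\theta_n\Big(\frac{B_n}{q_{n,r}K}-1\Big).$$

The coefficient of $\omega_r$ has mean zero and variance $p_r^2\sum_n\theta_n^2/(g_{n,r}K)=\Psi/K$.

After step 3, every row of $\mathbf A_K\cdots\mathbf A_1$ has $\ell_1$ norm at most $1/q_{\min}$. Step 4 is convex, so its failure adds at most $4\delta/q_{\min}^2\le\Psi/J^2$ to the error. Since $K/J\to1$, Theorem 1 now gives (5).

(b) Omit step 2. In step 3, let neighbor $n$ instead set $x_n\leftarrow(1-\alpha_n)x_n+\alpha_n\omega_r$ on each reception, where

$$\lambda_n=p_n/p'_n,\qquad \alpha_n=(1-\lambda_n^{1/K})/q_{n,r}.$$

The condition on $K$ ensures $0\le\alpha_n\le1$. The variables $Y_n=(1-\alpha_n)^{B_n}$ are independent with means $\lambda_n$, and

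$$\mathbf p'\mathbf x_K-\mathbf p\boldsymbol\omega=\sum_{n:(n,r)\in\mathcal E}p'_n(Y_n-\lambda_n)(\omega_n-\omega_r).$$

Each $Y_n$ is a product of $K$ independent factors. For each factor, the ratio of variance to squared mean is

$$\frac{(\lambda_n^{-1/K}-1)^2}{g_{n,r}}\le\frac{(\lambda_n^{-1}-1)^2}{g_{n,r}K^2}=\frac{y_n}{K},\qquad y_n=\frac{\theta_n\Psi}{p_n^2K}\le\frac1{q_{\min}K}.$$

Hence $(p'_n)^2\mathrm{Var}(Y_n)\le p_n^2(e^{y_n}-1)\le\theta_n\psi$. This gives the first two terms of (6). If step 4 fails, the output is still a convex combination of the $\omega_n$, which gives the third. ∎

The spectral gap and the diameter do not appear in (5). They can affect only the number of aggregations needed to reach this regime. The convex rule has $\mathcal M\le(2+o(1))\Psi/J$ and is exact when all models agree.

**Corollary 1.** *If one device may store one additional bit per packet position, the error can be made at most $10N\exp(-q_{\min}^2\lfloor J/(6H)\rfloor)$.*

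*Proof.* Take $R=\lfloor J/(6H)\rfloor$; the case $R=0$ is trivial. During $R$ aggregations, a neighbor $n$ of $r$ sets $x_n\leftarrow(p_nx_n+p_rx_r)/(p_n+p_r)$ at its first reception only. The bit records that this has happened. Then apply Lemma 2. The total failure probability is at most $5Ne^{-q_{\min}^2R}$, and two probability vectors have squared distance at most 2. ∎

### B. Unknown Channels

An in-place rule has no separate memory for a channel estimate. Nevertheless, one fixed schedule can vacate a device for all channels at once.

**Lemma 3.** *Let $a,b$ be neighbors and $q_0\in(0,1)$. For all sufficiently large $J$, depending on $q_0$, there is an in-place rule on this edge with at most $J/2$ aggregations such that, whenever $q_{a,b},q_{b,a}\ge q_0$,*

$$\mathbb E\big((p_a+p_b)x_a-p_a\omega_a-p_b\omega_b\big)^2\le\frac{C_0\,(p_a\omega_a+p_b\omega_b/2)^2}{q_0^2J}.$$

*Here $C_0$ is an absolute constant. The rule does not depend on $q_{a,b}$ or $q_{b,a}$, and both final values have second moments bounded uniformly in $J$ and the channels.*

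*Proof.* See Appendix C. ∎

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Fix the graph, $\mathbf p$ and $q_0\in(0,1)$. For all sufficiently large $J$, a single in-place rule achieves*

$$\mathcal M\le\frac{C}{q_0^2J}\min_{(a,b)\in\mathcal E}(p_a^2+p_b^2)$$

*on every channel with $q_{\min}\ge q_0$. Here $C$ is an absolute constant.*

*(b) On a star with $\Delta\ge2$ leaves and equal shares, every in-place rule has $\mathcal M\ge1/(14400N^2J)$ on some channel with all $q_{n,m}\in[1/3,2/3]$.*

*Proof.* For (a), apply Lemma 3 on the minimizing edge. Then apply Lemma 2 with $R=\lfloor J/(10H)\rfloor$, $p'_a=p_a+p_b$, $p'_b=0$, and all other shares unchanged. Failure of this second phase is independent of the first and has exponentially small probability. The second moments are bounded, so failure contributes $o(1/J)$ uniformly in the channel. For (b), see Appendix D. ∎

For equal shares and probabilities in $[1/3,2/3]$, (5) gives $\mathcal M^*(J)=\Theta(1/(\Delta N^2J))$ for large $J$. Not knowing the channels therefore costs a factor $O(\Delta)$ on every graph, and $\Theta(\Delta)$ on stars.

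### C. Steady-State Training Error

Let each local loss $F_n$ be $L$-smooth and $\mu$-strongly convex. Let $U_n$ denote $I$ full-gradient steps on $F_n$ with learning rate $0<\eta\le1/L$. Then $U_n$ is $\rho$-Lipschitz with $\rho=(1-\eta\mu)^I$.

In round $t$, the devices aggregate the models $U_n(\mathbf w_n^{t-1})$ to obtain $\mathbf w_n^t$, starting from zero. Error-free centralized FL converges to the fixed point $\mathbf w^\circ$ of $\sum_np_nU_n$. Define

$$\mathcal S=\limsup_{t\to\infty}\max_n\mathbb E\|\mathbf w_n^t-\mathbf w^\circ\|^2,\qquad \zeta^2=\sum_n\theta_n\mathbb E\|U_n(\mathbf w^\circ)-U_r(\mathbf w^\circ)\|^2.$$

In part (b) below, expectations also average over the data.

**Theorem 4.** *Under Assumption 1, fix the network, known channels, $\eta$ and $I$, and let $J\to\infty$.*

*(a) For fixed losses as above, the convex rule of Theorem 2 gives*

$$\mathcal S\le\frac{(\zeta^2+o(1))\Psi}{(1-\rho^2)J}.$$

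*(b) Let the shares be equal and $F_n(w)=(w-b_n)^2/2$, with independent standard normal $b_n$. Then $w^\circ$ is the global minimizer. With $\gamma=1-(1-\eta)^I$,*

$$\frac{1-o(1)}{1+\kappa}\cdot\frac{\gamma\Psi}{(2-\gamma)J}\le\inf\mathcal S\le(2+o(1))\frac{\gamma\Psi}{(2-\gamma)J}.$$

*The infimum is over all sequences of in-place rules, one per round, fixed independently of the data.*

*Proof.* See Appendix E. ∎

## VI. Numerical Results

The table evaluates (2) and (5) for $N=100$, equal shares and $q=0.9$. Its entries are asymptotic bounds on $J\mathcal M^*(J)$, not simulation results.

| Topology | $\Delta$ | Lower bound | Upper bound |
|---|---|---|---|
| Ring | 2 | $3.70\times10^{-6}$ | $5.56\times10^{-6}$ |
| Two-dimensional torus | 4 | $2.22\times10^{-6}$ | $2.78\times10^{-6}$ |
| Star or complete graph | 99 | $1.11\times10^{-7}$ | $1.13\times10^{-7}$ |

Theorem 1 holds at every $J$, but the matching schedules need far more aggregations than the experiments of [1] use. On the ring with $J=10^5$, for example, the overwrite phase takes about $2.7\times10^4$ aggregations.

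## VII. Conclusion

Under independent packet loss, the best error of in-place aggregation on a fixed network is $\Theta(1/J)$. For known channels with reciprocal links or equal datasets, its constant is, within a factor of two, the cost of vacating one device. If the delivery probabilities are bounded away from zero, knowing them affects only the constant. One additional bit per packet changes the rate to exponential. The exact constant in (5), the optimum for small $J$, and correlated losses remain open.

## Appendix

### A. Proof of Lemma 1

Let $\mathbf B_j=\mathbf D(\boldsymbol\pi_j)\mathbf P_j$ and $\sigma_j=\sigma(\mathbf B_j)$. We claim that

$$\sigma_{j-1}-\sigma_j\le\sqrt{(1+\kappa)V_j/\Psi}. \tag{7}$$

Summing (7), and then using Cauchy–Schwarz and (4), proves the lemma.

The claim is trivial if $\sigma_{j-1}=0$. Otherwise every $\pi_{j-1,m}$ is nonzero, and we define

$$\Gamma_{n,m}=\pi_{j,n}\,\mathbf A_j(n,m)/\pi_{j-1,m}.$$

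Since $\boldsymbol\pi_{j-1}=\boldsymbol\pi_j\bar{\mathbf A}_j$, we have $\sum_n\bar\Gamma_{n,m}=1$ for every $m$.

*Variance of one aggregation.* For $(n,m)\in\mathcal E$, the variable $\Gamma_{n,m}$ vanishes outside an event of probability $q_{n,m}$. Cauchy–Schwarz gives $\bar\Gamma_{n,m}^2\le q_{n,m}\mathbb E\Gamma_{n,m}^2$, so

$$\mathrm{Var}(\Gamma_{n,m})\ge\bar\Gamma_{n,m}^2/g_{n,m}. \tag{8}$$

Moreover,

$$\pi_{j,n}\mathbf u_n(\mathbf A_j-\bar{\mathbf A}_j)\mathbf P_{j-1}=\sum_m(\Gamma_{n,m}-\bar\Gamma_{n,m})\,p_m\mathbf u_m\mathbf B_{j-1}.$$

Using $\|\mathbf v\mathbf B_{j-1}\|\ge\sigma_{j-1}\|\mathbf v\|$ and (8), we obtain

$$V_j\ge\sigma_{j-1}^2Q,\qquad Q=\sum_{(n,m)\in\mathcal E}\frac{p_m^2\bar\Gamma_{n,m}^2}{g_{n,m}}. \tag{9}$$

*Progress of one aggregation.* Let $\mathbf v$ be a unit row vector. Because the columns of $\bar\Gamma$ sum to one, $\mathbf v\mathbf B_j=(\mathbf v+\mathbf h)\mathbf B_{j-1}$, where

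$$h_m=p_m\sum_{n:(n,m)\in\mathcal E}\bar\Gamma_{n,m}\Big(\frac{v_n}{p_n}-\frac{v_m}{p_m}\Big).$$

By (1), $g_{n,m}/p_n^2\le\kappa/\Psi$ and $g_m/p_m^2\le1/\Psi$. The triangle inequality and Cauchy–Schwarz give

$$\sum_{n:(n,m)\in\mathcal E}g_{n,m}\Big(\frac{v_n}{p_n}-\frac{v_m}{p_m}\Big)^2\le\frac{\big(\sqrt{\kappa(1-v_m^2)}+|v_m|\big)^2}{\Psi}\le\frac{1+\kappa}{\Psi}.$$

Applying Cauchy–Schwarz to each $h_m$ now yields $\|\mathbf h\|^2\le(1+\kappa)Q/\Psi$. By (9),

$$\|\mathbf v\mathbf B_j\|\ge\sigma_{j-1}(1-\|\mathbf h\|)\ge\sigma_{j-1}-\sqrt{(1+\kappa)V_j/\Psi}.$$

Minimizing over $\mathbf v$ proves (7). ∎

### B. Proof of Lemma 2

Assign each device a mass, initially $p'_n$. Masses are bookkeeping determined by the schedule and are not stored. Call a device *vacant* if its mass is zero.

In a *move*, a vacant device $v$ *takes* one or two neighbors, which keep their values fixed for $R$ aggregations. Whenever $v$ hears all of them in the same aggregation, it overwrites its value with their mass-weighted mean. Their masses then pass to $v$. If their total mass is zero, nothing is done.

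A move is convex and fails with probability at most $e^{-q_{\min}^2R}$. A successful move preserves the sum of mass times value.

Take a breadth-first tree rooted at a vacant device. A vacant device $v$ with children $w_1,\dots,w_k$ *gathers* as follows. First $v$ takes $w_1$. Then, for $i=2,\dots,k$, device $w_1$ takes $v$, and $v$ takes $w_1$ and $w_i$. After these $2k-1$ moves, all its children are vacant.

The rule has three passes.

1. *Downward.* In order of increasing depth, each non-leaf gathers. It is vacant when its turn comes. Afterwards all leaves are vacant.
2. *Upward.* In order of decreasing depth, we make all proper descendants of each non-leaf $v$ vacant. This already holds if all its children are leaves. Otherwise choose a non-leaf child $w$ and a child $z$ of $w$, which is vacant by induction. Let $z$ take $w$, let $w$ take $z$ and $v$, and let $v$ gather. At the end the root has mass one.
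3. *Broadcast.* In order of increasing depth, each child copies its parent for $R$ aggregations. We count each copy as a move.

Devices at the same depth work in disjoint subtrees and proceed in parallel. Let $k_\ell$ be the largest number of children at depth $\ell$, for depths containing a non-leaf. The duration is at most $R\sum_\ell(4k_\ell+1)\le5HR$, and unused aggregations are idle. There are at most $5(N-1)$ moves. If all succeed, every device holds $\mathbf p'\mathbf x$. A union bound completes the proof. ∎

### C. Proof of Lemma 3

Scale the initial values to

$$x_a=-\frac{p_a\omega_a}{p_a+p_b},\qquad x_b=\frac{p_b\omega_b}{2(p_a+p_b)}.$$

Write $d=x_b-x_a$, with initial value $d_0=(p_a\omega_a+p_b\omega_b/2)/(p_a+p_b)$. The task is to increase $x_a$ by $2d_0$. Put

$$\beta=(\ln4)/q_0,\qquad\lambda=e^{-\beta q_{a,b}}\le\tfrac14,\qquad\nu=e^{-\beta q_{b,a}}\le\tfrac14 .$$

*The schedule.* We follow a path in $\mathbb Z^2$, spending $k$ aggregations on a unit step.

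- For a horizontal step in direction $\pm1$, device $a$ sets $x_a\leftarrow x_b-e^{\mp\beta/k}(x_b-x_a)$ whenever it hears $b$.
- For a vertical step in direction $\pm1$, device $b$ sets $x_b\leftarrow x_a+e^{\mp\beta/k}(x_b-x_a)$ whenever it hears $a$.

Each such reception multiplies $d$ by $e^{\mp\beta/k}$. If $d_s$ is its value after unit step $s$, the total increase of $x_a$ is

$$\sum_{s\text{ horizontal}}(d_{s-1}-d_s). \tag{10}$$

The path has stages $h=0,\dots,h_*-1$, where $h_*=\lceil\log_{16}J\rceil$. Stage $h$ follows the segments

$$(h,0)\to(h{+}1,0)\to(h{+}1,h{+}1)\to(0,h{+}1)\to(0,h)\to(h,h)\to(h,0)\to(h{+}1,0).$$

It has $4h+5$ unit steps, each using $k_h=\lfloor2^{-h}J/36\rfloor$ aggregations. Since $\sum_h(4h+5)2^{-h}=18$, the total is at most $J/2$. For large $J$, every stage has $k_h\ge2^{-h}J/72$.

If step $s$ ends at $(i,l)$, then $d_s=\lambda^i\nu^le^{\xi_s}d_0$, where $\xi_s$ is the centered fluctuation of the exponent.

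*Systematic error.* If all $\xi_s$ are replaced by zero, stage $h$ contributes to (10) the amount

$$\big[2(\lambda^h-\lambda^{h+1})-\nu^{h+1}(1-\lambda^{h+1})+\nu^h(1-\lambda^h)\big]d_0 .$$

These terms telescope to $(2-\nu^{h_*})(1-\lambda^{h_*})d_0$. This differs from $2d_0$ by at most $3\cdot4^{-h_*}|d_0|\le3|d_0|/\sqrt J$.

*Random error.* Hoeffding's lemma [17] states that a centered variable $Z$ with range of length $c$ satisfies $\mathbb Ee^{tZ}\le e^{t^2c^2/8}$. For $s$ in stage $h$, it gives $\mathbb Ee^{2\xi_s}\le e^{2v_h}$, where

$$v_h=\sum_{i\le h}\frac{(4i+5)\beta^2}{4k_i}\le\frac{36\beta^2(4h+5)2^h}{J}.$$

Since $2^h\le J^{1/4}$, all $v_h$ are at most $1/2$ for large $J$. Jensen's inequality gives $\mathbb Ee^{\xi_s}\ge1$, so

$$\mathbb E(e^{\xi_s}-1)^2\le e^{2v_h}-1\le4v_h .$$

Every point of stage $h$ has nonnegative coordinates, one of which is at least $h$. Hence $\lambda^i\nu^l\le4^{-h}$ there. Each $d_s$ occurs at most twice in (10). By Minkowski's inequality, the root-mean-square error of $x_a$ is at most

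$$\frac{|d_0|}{\sqrt J}\Big(3+24\beta\sum_{h\ge0}(4h+5)^{3/2}2^{-3h/2}\Big).$$

The series converges, which proves the error bound. Finally, $x_b=x_a+d$ and $\mathbb Ed^2\le e\,d_0^2$, which proves the moment claim. ∎

### D. Proof of Theorem 3(b)

Label the center $0$. Consider two channels. In both, links into the center have probability $1/2$. All links out of the center have probability $q$, where $q=1/3$ or $q=2/3$.

Suppose one rule has $\mathcal M\le1/(14400N^2J)$ on both. Use (4) with $\boldsymbol\phi=N\mathbf u_o$ and $\mathbf X=\mathbf I$, and define

$$\ell_j=\big(18\max_qV_j(q)\big)^{1/2},\qquad\Lambda_j=\sum_{i\le j}\ell_i .$$

Cauchy–Schwarz gives $\Lambda_J^2\le36/14400$, so $\Lambda_J\le1/20$. Also $\|\boldsymbol\pi_0-\mathbf 1\|\le1/20$ on both channels.

We may multiply $\mathbf A_j$ on the left by a fixed invertible diagonal matrix, and multiply $\mathbf A_{j+1}$ (or $\boldsymbol\phi$, if $j=J$) on the right by its inverse. This *rescaling* preserves the in-place property, the output, every $V_i$, and all earlier $\boldsymbol\pi_i$ and $\mathbf P_i$.

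Let $\boldsymbol\pi'_j$ be the leaf part of $\boldsymbol\pi_j$, and let $\chi_j=2\pi_{j,0}(1/3)-\pi_{j,0}(2/3)$. We show by induction that, after rescalings common to both channels,

$$\|\boldsymbol\pi'_j-\mathbf 1\|\le\tfrac1{20}+2\Lambda_j,\qquad\chi_j\ge\tfrac{17}{20}-2\Lambda_j,\qquad\|\mathbf P_j-\mathbf I\|\le e^{8\Lambda_j}-1. \tag{11}$$

These hold at $j=0$. Assume them at $j-1$.

Write the update of leaf $n$ as $x_n\leftarrow a_nx_n+e_n(y_nx_n+z_nx_0)$, where $e_n$ indicates reception. Write the mean row of the center as $(c_0,\mathbf c)$. The coefficients $\mathbf a,\mathbf y,\mathbf z,c_0,\mathbf c$ are the same on both channels.

We have $\sigma(\mathbf P_{j-1})\ge2-e^{0.4}>1/2$ and $\mathrm{Var}(e_n)=2/9$. As in (8), the center's weight on leaf $n$ has variance at least $c_n^2$. Thus, on both channels,

$$\|\boldsymbol\pi'_j\circ\mathbf y\|^2+\|\boldsymbol\pi'_j\circ\mathbf z\|^2+\pi_{j,0}^2\|\mathbf c\|^2\le18V_j\le\ell_j^2. \tag{12}$$

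*Leaves.* The identity $\boldsymbol\pi'_{j-1}=\boldsymbol\pi'_j\circ(\mathbf a+q\mathbf y)+\pi_{j,0}\mathbf c$ and (12) give

$$\|\boldsymbol\pi'_j\circ\mathbf a-\mathbf 1\|\le\tfrac1{20}+2\Lambda_j\le\tfrac3{20}.$$

So every $a_n$ is nonzero, and we rescale to $a_n=1$. This proves the first part of (11). By (12), it also gives $\|\mathbf y\|,\|\mathbf z\|\le2\ell_j$.

*Center.* From $\pi_{j-1,0}=c_0\pi_{j,0}+q\langle\boldsymbol\pi'_j,\mathbf z\rangle$ we obtain

$$\chi_{j-1}=c_0\chi_j+\tfrac23\big\langle\boldsymbol\pi'_j(1/3)-\boldsymbol\pi'_j(2/3),\mathbf z\big\rangle .$$

The last term has magnitude at most $2\ell_j$, so $c_0\chi_j\ge17/20-2\Lambda_j\ge3/4$. Rescaling to $c_0=1$ proves the second part of (11). It follows that $|\pi_{j,0}|\ge1/4$ on at least one channel, so (12) gives $\|\mathbf c\|\le4\ell_j$.

Therefore $\|\bar{\mathbf A}_j-\mathbf I\|\le\|\mathbf y\|+\|\mathbf z\|+\|\mathbf c\|\le8\ell_j$ on both channels. This proves the third part.

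At $j=J$, the vector $\boldsymbol\pi_J$ is a multiple of $\mathbf u_o$. Since there are at least two leaves, some leaf entry is zero. This contradicts (11). ∎

### E. Proof of Theorem 4

*Upper bounds.* Let $S_t=\max_n\mathbb E\|\mathbf w_n^t-\mathbf w^\circ\|^2$ and $\zeta_0^2=\max_n\mathbb E\|U_n(\mathbf w^\circ)-\mathbf w^\circ\|^2$. Condition on the data and the past, and apply (6) to each coordinate, with $c$ the corresponding coordinate of $\mathbf w^\circ$. The Lipschitz property and Minkowski's inequality give

$$S_t\le\rho^2S_{t-1}+\psi\big(\zeta+2\sqrt{S_{t-1}}\big)^2+\frac{N\Psi}{2J^2}(\zeta_0^2+S_{t-1}).$$

Now $\psi=(1+o(1))\Psi/J$ and $(\zeta+2\sqrt S)^2\le(1+J^{-1/2})\zeta^2+4(1+J^{1/2})S$. Hence, uniformly in $t$,

$$S_t\le(\rho^2+o(1))S_{t-1}+(\zeta^2+o(1))\Psi/J .$$

This proves (a). For the task in (b), $\rho=1-\gamma$ and $\zeta^2=2\gamma^2$, which gives the upper bound there.

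*Lower bound.* Let $\mathbf A^{(t)}$ be the aggregation matrix of round $t$. The vector of models is $\mathbf W_t\mathbf b$, where

$$\mathbf W_t=\mathbf A^{(t)}\mathbf X_t,\qquad\mathbf X_t=(1-\gamma)\mathbf W_{t-1}+\gamma\mathbf I .$$

The error at device $o$ is $\mathbb E\|\mathbf u_o\mathbf W_t-\mathbf p\|^2$. We may assume $\mathcal S<\Psi/J$, since otherwise the bound holds.

Put $\boldsymbol\Pi=\mathbf 1^\top\mathbf 1/N$. For all large $t$, we have $\|\bar{\mathbf W}_t-\boldsymbol\Pi\|\le\sqrt{N\Psi/J}$. Below, $o(1)$ is uniform over such $t$ and over the rules.

It follows that $\bar{\mathbf X}_t=(1-\gamma)\boldsymbol\Pi+\gamma\mathbf I+o(1)$, so $\sigma(\bar{\mathbf X}_t)=\gamma+o(1)$. By independence of the rounds,

$$\bar{\mathbf A}^{(t)}=\bar{\mathbf W}_t\bar{\mathbf X}_t^{-1}=\boldsymbol\Pi+o(1).$$

Fix $i\ge0$. Given the receptions of round $t-i$, the conditional expectation of $\mathbf u_o\mathbf W_t$ is a constant plus $\boldsymbol\phi_i\mathbf A^{(t-i)}\bar{\mathbf X}_{t-i}$, where

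$$\boldsymbol\phi_i=(1-\gamma)^i\mathbf u_o\bar{\mathbf A}^{(t)}\cdots\bar{\mathbf A}^{(t-i+1)} .$$

Apply Lemma 1 to this term. Since $\boldsymbol\phi_i\bar{\mathbf A}^{(t-i)}=(1-\gamma)^i\mathbf p+o(1)$, the first singular value is $\gamma(1-\gamma)^i+o(1)$. The second is $o(1)$, because $\boldsymbol\phi_i$ is bounded and $\bar{\mathbf W}_{t-i}$ is within $o(1)$ of a rank-one matrix.

Applying (3) across rounds gives, for each fixed $i_0$,

$$\mathcal S\ge\frac{\Psi}{(1+\kappa)J}\Big(\gamma^2\sum_{i=0}^{i_0}(1-\gamma)^{2i}-o(1)\Big).$$

Multiply by $J$, let $J\to\infty$, and then let $i_0\to\infty$. Since $\gamma^2\sum_{i\ge0}(1-\gamma)^{2i}=\gamma/(2-\gamma)$, the lower bound follows. ∎
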